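# On the choice of the constant in the modified Chebyshev method

Claude

*Autonomous unpublished manuscript*

The modified Chebyshev method uses a fixed bilinear operator $A$ in place of the second derivative. We ask whether, for a given polynomial equation, $A$ can be chosen so that almost every starting point leads to a solution. On the real line the answer depends on the parity of the degree. Such a real $A$ exists for every real polynomial of even degree whose zeros are simple and include a real one. In each odd degree $d\ge5$ there is a non-empty open set of real polynomials for which every real $A$ fails; real cubics are left undecided. In the complex plane such open sets exist in every degree $d\ge 5$. They also exist for real or complex systems in two or more unknowns when the degree is large enough.

## 1. Introduction

We are concerned with a polynomial equation
$$F(x)=0,\qquad F:\mathbb K^\nu\to\mathbb K^\nu, \tag{1.1}$$
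where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Ezquerro (1997) proposed putting a fixed bilinear operator $A$ in place of $F''(x_n)$ in the Chebyshev method. This gives
$$x_{n+1}=x_n-u(x_n)-\tfrac12F'(x_n)^{-1}A\big(u(x_n),u(x_n)\big),\qquad u(x)=F'(x)^{-1}F(x). \tag{1.2}$$
For a scalar polynomial $F=p$, the operator $A$ is a number and the iteration function is
$$C_A(z)=z-\frac{p(z)}{p'(z)}-\frac A2\,\frac{p(z)^2}{p'(z)^3}. \tag{1.3}$$
In particular, $C_0$ is Newton's map.

Ezquerro proves Kantorovich-type theorems for (1.2) and uses $A$ to gain speed. However, (1.2) converges at least quadratically near a simple solution whatever $A$ is, so this freedom can be spent on something else. Our question is the following: *given $F$, can $A$ be fixed so that (1.2) converges to a solution from almost every $x_0$?* The obstacle is a *trap*. By this we mean a non-empty open set of starting points whose iterates are all defined and stay away from the solutions.

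For $A=0$, almost every real starting point succeeds if all the zeros of $p$ are real (Barna (1956); see Smale (1985)). Other polynomials may have attracting cycles. The classical Chebyshev method may even have attracting fixed points that are not zeros (Vrscay & Gilbert (1988), Gutiérrez & Varona (2020)), and its global convergence is known for special families (Nayak & Phogat (2025)).

The closest general result is that of McMullen (1987): no iteration that depends rationally on the coefficients is generally convergent for complex polynomials of degree at least four. It applies to (1.3) when $A$ is a rational function of the coefficients, but not when $A$ is chosen freely. This restriction matters, since general convergence can be restored by using complex conjugation (Shub & Smale (1986)) or random damping (Sumi (2021)). We know of no earlier study of (1.2) in which $A$ may depend arbitrarily on $F$.

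In Section 2 we give a positive answer on the real line for every polynomial of even degree with simple zeros, at least one of them real. In Section 3 we find open sets of polynomials that have a trap for every $A$. They exist on the real line in each odd degree $d\ge5$, and in the complex plane in each degree $d\ge5$. The quintic
$$13z^5-154z^4+460z^3+10^{-15}$$
is an example in both settings. In Section 4 we obtain the negative answer for real and complex systems of large degree with $\nu\ge2$.

Three of our tools are borrowed. The selection of $A$ in Section 2 follows the strategy of the game of Schmidt (1966). Deducing a statement about almost every orbit from non-recurrent critical orbits goes back to Misiurewicz (1981). Section 3 uses the holomorphic fixed point formula (Milnor (2006, §12)), which Buff & Henriksen (2003) applied to other root-finding methods.

We write $D(z,r)$ for an open disc and $f^n$ for the $n$th iterate of $f$. For Koebe's theorems see Pommerenke (1992).

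## 2. First analysis: study of convergence on the real line when the degree is even

Newton's method settles the case $d=2$. Multiplying $p$ and $A$ by the same constant does not change $C_A$. We therefore work under these conditions:

(i) $p$ is a real monic polynomial of even degree $d\ge4$.

(ii) All complex zeros of $p$ are simple, and at least one is real.

We shall take $A$ large. Put $m=d-3$, which is odd, and $\lambda=d/(d-1)$. For $A=2d^2\varepsilon^{2-d}$, the substitution $w=\varepsilon z$ turns $C_A$ into
$$g_\varepsilon(w)=w-\frac{p_\varepsilon(w)}{p_\varepsilon'(w)}-d^2\frac{p_\varepsilon(w)^2}{p_\varepsilon'(w)^3},\qquad p_\varepsilon(w)=\varepsilon^dp(w/\varepsilon). \tag{2.1}$$
For $w$ bounded away from $0$, this is holomorphic in small complex $\varepsilon$, and
$$g_0(w)=g(w)=\frac{(d-1)w-w^{-m}}d. \tag{2.2}$$
Also $g_\varepsilon(w)=w/\lambda+O(1)$ as $w\to\infty$, uniformly in small $\varepsilon$. So $\infty$ is a repelling fixed point.

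LEMMA 2.1 There is a finite union $B$ of disjoint closed discs such that $B\cap\mathbb R=\emptyset$, $g(B)\subset\operatorname{int}B$, and the $d-2$ zeros of $g'$ lie in $\operatorname{int}B$.

*Proof.* Let $\omega^{d-2}=-1$. As $d$ is even, $\omega$ is not real. For $s>0$ we have $g(\omega s)=\omega h(s)$, where $h(s)=((d-1)s+s^{-m})/d$. Here $h(1)=1$ and $h'(1)=2/d$.

The zeros of $g'$ are the points $\omega s_0$ with $s_0^{d-2}=m/(d-1)$. On $[s_0,1)$ the function $h$ is increasing and $h(s)>s$. Hence the orbit of $\omega s_0$ runs along its ray to the attracting fixed point $\omega$.

About each $\omega$ take a small disc that is mapped into its own interior and whose boundary misses this orbit. Then go backwards through the finitely many remaining orbit points. About each, add a disc so small that it is mapped into the interior of the next. □

Let $\Omega=\mathbb C\setminus B$, with its hyperbolic metric, and let $\Omega'=g^{-1}(\Omega)$. Then $\Omega'\subset\Omega\setminus\{0\}$, and $g:\Omega'\to\Omega$ is a finite unbranched covering. By the Schwarz–Pick lemma, in the metric of $\Omega$,
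$$\|Dg(w)\|>1,\qquad w\in\Omega'. \tag{2.3}$$
Fix $R_0$ such that $B\subset D(0,R_0)$ and, for small $\varepsilon$,
$$|g_\varepsilon(w)|\le\Big(1-\frac1{2d}\Big)|w|,\qquad |w|\ge R_0. \tag{2.4}$$
For a large integer $N$ we use the parameter $t\in D(1,\frac12)$, with $\varepsilon=\varepsilon_N(t)=(t\lambda^N)^{-1/m}$. The next lemma locates the critical values.

LEMMA 2.2 There are integers $k\le 2d-2$ and $N_0$, and bounded univalent maps $\gamma_1,\dots,\gamma_k$ from $D(1,\frac12)$ into $\{|w|>R_0\}$, with the following properties for large $N$ and $\varepsilon=\varepsilon_N(t)$.

(a) Each critical value of $g_\varepsilon$ is a zero of $p_\varepsilon$, or $\infty$, or a point of $B$, or one of $k$ points $v_j(t)$ that are holomorphic in $t$.

(b) $|g_\varepsilon^i(v_j(t))|>R_0$ for $0\le i\le N-N_0$, and $g_\varepsilon^{N-N_0}(v_j(t))\to\gamma_j(t)$ uniformly as $N\to\infty$.

*Proof.* Differentiating (1.3) gives
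$$C_A'=\frac{pW}{p'^4},\qquad W=p''p'^2+AW_\infty,\qquad W_\infty=\tfrac32pp''-p'^2 .$$
The degrees of $W$ and $W_\infty$ are $3d-4$ and $2d-2$. As $A\to\infty$, $2d-2$ zeros of $W$ tend to the zeros of $W_\infty$. By Hurwitz's theorem and Lemma 2.1, the other $d-2$ lie in $B$ after rescaling.

No zero of $p$ is a zero of $W_\infty$. At a zero of $p'$ of order $s$, the polynomial $W_\infty$ vanishes to order exactly $s-1$, and $W$ vanishes to at least that order. So the zeros of $W$ that tend to such a point coincide with it, and it is a pole of $C_A$.

The remaining zeros $z_1,\dots,z_k$ tend to points where $pp'\ne0$. They are given by Puiseux series in $1/A$, and so are holomorphic in $t$. Their rescaled values are
$$v_j=\varepsilon C_A(z_j)=\kappa_j\varepsilon^{-m}(1+o(1))=\kappa_jt\lambda^N(1+o(1)),\qquad \kappa_j\neq0 .$$
This proves (a).

By Koenigs' theorem (Milnor (2006, §8)), there is a univalent map $\phi_\varepsilon(w)=w+O(1)$ on a fixed neighbourhood of $\infty$, holomorphic in $\varepsilon$, with $\phi_\varepsilon\circ g_\varepsilon=\phi_\varepsilon/\lambda$. So (b) holds with a large fixed $N_0$ and $\gamma_j(t)=\phi_0^{-1}(\kappa_j\lambda^{N_0}t)$. □

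We want to keep the orbits of the $v_j$ away from the origin. To do so, we pull back a disc along any orbit that comes close to it. It is essential that the radius $\rho_0$ below does not depend on $\eta$.

LEMMA 2.3 Let $r>0$. Let $\rho_0$ be so small that $D(0,2\rho_0)\subset\Omega$ and every segment in $D(0,\rho_0)$ has hyperbolic length less than $r$. Given $0<\eta<\rho_0$ and $R>0$, there is $\varepsilon_0>0$ with the following property. Suppose that $|\varepsilon_1|<\varepsilon_0$ and
$$w_{i+1}=g_{\varepsilon_1}(w_i),\quad \eta\le|w_i|\le R\quad(0\le i<n),\qquad |w_n|<\eta .$$
Then there are holomorphic maps $\psi_i:D(0,\varepsilon_0)\times D(0,\rho_0)\to\Omega$, $0\le i\le n$, with
$$\psi_n(\varepsilon,y)=y,\qquad g_\varepsilon(\psi_i(\varepsilon,y))=\psi_{i+1}(\varepsilon,y),\qquad \psi_i(\varepsilon_1,w_n)=w_i .$$
Each $\psi_i$ stays within hyperbolic distance $r$ of $w_i$, and has no zero if $i<n$.

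*Proof.* Choose $\delta>0$ such that the $2\delta$-neighbourhood of $B$ misses $D(0,\rho_0)$ and is mapped into $B$ by $g_\varepsilon$ for small $\varepsilon$. No $w_i$ lies in this neighbourhood. So for small $\varepsilon_0$ the points $w_0,\dots,w_{n-1}$ lie in the compact set
$$Y=\{w:\ \eta\le|w|\le R,\ \operatorname{dist}(g(w),B)\ge\delta\}\subset\Omega' .$$
Let $Y'$ be the preimage under $g$ of the closed hyperbolic $2r$-neighbourhood of $g(Y)$. It is a compact subset of $\Omega'$. By (2.3), $\|Dg\|\ge1/\sigma$ on $Y'$ for some $\sigma<1$.

Let $\pi:\mathbb H\to\Omega$ be the universal covering, and let $\tilde w_i$ be lifts of the $w_i$. The branch of $g^{-1}$ that sends $g(w_i)$ to $w_i$ lifts to a map $G_i:\mathbb H\to\mathbb H$. We normalize $G_i$ so that it sends the lift of $g(w_i)$ near $\tilde w_{i+1}$ to $\tilde w_i$. On the ball of radius $r$ about $\tilde w_{i+1}$, the map $\pi G_i$ has values in $Y'$, so $G_i$ has Lipschitz constant at most $\sigma$ there.

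By the implicit function theorem there are maps $\Theta_\varepsilon$ near $Y'$, holomorphic in both variables, with $\Theta_0=\mathrm{id}$ and $g_\varepsilon\circ\Theta_\varepsilon=g$. Let $G_{i,\varepsilon}$ be the lift of $\Theta_\varepsilon\pi G_i$ close to $G_i$. For small $\varepsilon_0$, independent of the orbit, it lies within $(1-\sigma)r/2$ of $G_i$ and its projection omits $0$. Moreover $G_{i,\varepsilon_1}(\tilde w_{i+1})=\tilde w_i$, because $g_{\varepsilon_1}$ is uniformly locally injective near $Y'$.

Thus $G_{i,\varepsilon}$ maps the ball of radius $r$ about $\tilde w_{i+1}$ into the ball of radius $r$ about $\tilde w_i$. Lift $D(0,\rho_0)$ into the ball about $\tilde w_n$, compose these maps, and project. □

We can now steer all the critical orbits with the single real parameter $t$.

LEMMA 2.4 There is $\eta>0$ such that for every large $N$ some $t\in I_0=[\frac78,\frac98]$ has the following property. For $\varepsilon=\varepsilon_N(t)$, the orbits of the critical values of $g_\varepsilon$ meet $D(0,\eta)$ only at zeros of $p_\varepsilon$.

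*Proof.* Choose $r$ so that the hyperbolic $2r$-neighbourhood of $\gamma_j(I_0)$ lies in $\gamma_j(D(1,\frac14))$ for all $j$. Take $\rho_0$ as in Lemma 2.3, and put $M=4d$.

The hyperbolic density of $\Omega\setminus\{0\}$ tends to infinity at $0$. So there is $0<\rho<\rho_0/10$ such that every holomorphic $\chi:D(0,\rho_0)\to\Omega\setminus\{0\}$ satisfies
$$|\chi(0)|<\rho\ \Longrightarrow\ |\chi'(0)|\le\frac1{2M}. \tag{2.5}$$
Put $\eta=\rho/(128M^2)$. By (2.4) we can choose $R>\max_j\sup|\gamma_j|$ such that $g_\varepsilon$ maps $\{\eta\le|w|\le R\}$ into $\{|w|\le R\}$ for small $\varepsilon$. Lemma 2.3 now provides $\varepsilon_0$. Finally, let $N$ be large.

Only the orbits of the $v_j$ need attention. Fix $j$ and write
$$\xi_n(t)=g_{\varepsilon_N(t)}^{\,N-N_0+n}(v_j(t)),\qquad n\ge0 .$$

*Step 1: each bad parameter lies in a small disc.* Let $t_1\in I_0$, and suppose that $n$ is the first index with $|\xi_n(t_1)|<\eta$. Apply Lemma 2.3 to $w_i=\xi_i(t_1)$. The map $\psi_0$ has values in $\gamma_j(D(1,\frac14))$. By Lemma 2.2 and the Schwarz lemma,
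$$\xi_0(t)-\psi_0(\varepsilon_N(t),y)=\gamma_j(t)-\psi_0(0,y)+o(1),\qquad N\to\infty,$$
uniformly in $t$, $y$, $t_1$ and $n$. By Rouché's theorem, the left side has exactly one zero $t=T(y)$ in $D(1,\frac13)$.

The map $T$ is holomorphic on $D(0,\rho_0)$. It satisfies $T(w_n)=t_1$ and $\xi_n\circ T=\mathrm{id}$, so it is univalent. For $i<n$, the map $\xi_i\circ T$ has values in $\Omega\setminus\{0\}$. Put $\ell(T)=|T'(0)|$, so that $0<\ell(T)\le1/\rho_0$. Koebe's theorems give
$$|T'|\le2\ell(T)\ \text{ on }D(0,\rho),\qquad T(D(0,\rho))\supset D\big(T(0),\rho\,\ell(T)/4\big). \tag{2.6}$$
In particular $t_1$ lies in $D(T(0),2\eta\,\ell(T))$, which we call the *core* of $T$.

*Step 2: cores of comparable size are far apart.* Let $T_1\ne T_2$ be two such maps for the same $j$, with indices $n_1\le n_2$. Suppose that $|T_1(0)-T_2(0)|<\rho\,\ell(T_1)/4$. By (2.6), $T_2(0)=T_1(y_0)$ with $|y_0|<\rho$. Put $\chi=\xi_{n_1}\circ T_2$. Then $\chi(0)=y_0$ and $T_2=T_1\circ\chi$ near $0$.

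If $n_1=n_2$, then $\chi=\mathrm{id}$ and $T_1=T_2$, which is excluded. So $n_1<n_2$, and (2.5) and (2.6) give $\ell(T_2)\le\ell(T_1)/M$. Consequently, for every $a>0$ and $T_1\neq T_2$,
$$\ell(T_1),\ell(T_2)\in(a,Ma]\ \Longrightarrow\ |T_1(0)-T_2(0)|>\rho a/4. \tag{2.7}$$

*Step 3: selection of $t$.* We construct nested closed intervals $I_s$ of length $L_s=M^{-s}/4$. Given $I_s$, consider the maps $T$ with
$$16L_s/\rho<\ell(T)\le16ML_s/\rho .$$
Their cores have radius at most $L_s/(4M)$. For a fixed $j$, their centres are more than $4L_s$ apart by (2.7). So at most one of these cores for each $j$ meets $I_s$.

Divide $I_s$ into $M$ equal closed parts. Each core meets at most two of them, and $2k<M$. Let $I_{s+1}$ be a part that meets none.

Every $T$ is considered at some stage. Hence the common point of the $I_s$ lies in no core. By Step 1, it satisfies $|\xi_n(t)|\ge\eta$ for all $j$ and $n$. □

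THEOREM 2.5 Under conditions (i) and (ii), there are arbitrarily large $A>0$ for which the iteration (1.3) is defined and converges to a zero of $p$ from Lebesgue almost every $x_0\in\mathbb R$. The convergence is at least quadratic.

*Proof.* Let $\eta$ be as in Lemma 2.4. Choose $R\ge R_0$ such that $g_\varepsilon$ maps $\{\eta/2\le|w|\le R\}$ into $\{|w|\le R\}$ for small $\varepsilon$. Put $X=\{w\in\mathbb R:\eta/2\le|w|\le R\}$. Since $m$ is odd,
$$|wg'(w)|=\frac{(d-1)|w|+m|w|^{-m}}d>|g(w)|,\qquad w\in X .$$
Take $f=g_\varepsilon$ from Lemma 2.4. For large $N$, the set $Z$ of zeros of $p_\varepsilon$ lies in $D(0,\eta/2)$, and $|wf'(w)|\ge\kappa|f(w)|$ on $X$ for some $\kappa>1$.

Let $E$ be the closed set of real points whose orbits do not tend to a point of $Z$. We show that $E$ is null. The points that reach $\infty$ are countable, so we ignore them.

*Orbits that visit $[-\eta/2,\eta/2]$ finitely often.* By (2.4), such an orbit enters the compact invariant set $X_\infty=\bigcap_{n\ge0}f^{-n}(X)$. On this set $f$ expands the metric $|dw|/|w|$ by at least $\kappa$. A compact, forward invariant, uniformly expanding set of a $C^2$ circle map is either the whole circle or null (de Melo & van Strien (1993, §III.2)). Hence $X_\infty$ is null, and so are its real preimages.

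*Orbits that visit $[-\eta/2,\eta/2]$ infinitely often.* Let $x\in E$ and $f^{n_i}(x)\to y\in[-\eta/2,\eta/2]$. Then $y\in E$. By (ii), the component of $(-\eta,\eta)\setminus Z$ that contains $y$ has a zero as an endpoint. It therefore contains a compact interval $J$ that has $y$ in its interior and contains a subinterval of the basin of that zero.

Let $V\subset D(0,\eta)\setminus Z$ be a thin open rectangle about $J$, symmetric in $\mathbb R$. It contains no critical value of any iterate of $f$. So for large $i$ there is a univalent branch $h_i:V\to\mathbb C$ of $f^{-n_i}$ with $h_i(f^{n_i}(x))=x$, and it is real on $J$. By Koebe's distortion theorem, the basin occupies at least a fixed positive proportion of each interval $h_i(J)\ni x$.

The lengths of these intervals tend to zero. Otherwise, by Koebe's theorems and since the $h_i$ omit $Z$, a subsequence would converge to a univalent map $h$. The interval $J$ contains a boundary point $y'$ of the basin. This point lies in the Julia set, and hence so does $h(y')$. Along the subsequence, $f^{n_i}$ eventually maps a fixed neighbourhood of $h(y')$ into $V$. This is impossible, because the iterated preimages of the repelling fixed point $\infty$ are dense in the Julia set (Milnor (2006, §4)).

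Thus $x$ is not a density point of $E$, and such points form a null set. Finally, $C_A'$ vanishes at the zeros of $p$, which gives the order of convergence. □

EXAMPLE 2.6 For $p(x)=x^4-6x^2-11$ we have $C_0(\pm1)=\mp1$ and $p''(\pm1)=0$. So Newton's method has a superattracting cycle and fails on intervals of starting points. The polynomial satisfies (i) and (ii). Hence a suitable fixed $A$ removes this trap and leaves no other on the real line.

## 3. Second analysis: study of failure for every constant when the degree is at least five

Put $a=-2p'^2/p$ and $u=p/p'$. Then
$$C_A=z-u\Big(1-\frac Aa\Big),\qquad \frac1{z-C_A}=\frac{p'}p\,\frac a{a-A}=\frac{2p'^3}{p\,(2p'^2+Ap)}. \tag{3.1}$$
We handle small $A$ by an attracting cycle of Newton's method. For the other values, a count of residues forces a fixed point that attracts an open set.

LEMMA 3.1 Let $p$ have degree $d\ge5$, with two simple zeros in $|z|>\rho$ and all other zeros in $|z|<\rho$. Put
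$$\mu=\max_{|z|=\rho}|a|,\qquad \beta=\max_{|z|=\rho}|zp'/p| .$$
If $|A|>(1+2\beta)\mu$, then $C_A$ has a trap in $\mathbb C$.

*Proof.* On the circle we have $|2p'^2|<|Ap|$. By Rouché's theorem, $2p'^2+Ap$ has $d-2$ zeros inside it, and hence $d$ zeros $z_1,\dots,z_d$ outside. At these points $pp'\ne0$, since the outer zeros of $p$ are simple. So the $z_j$ are fixed points of $C_A$ that are not zeros of $p$.

If two of them coincide, the multiplier there is $1$. An attracting petal of the Leau–Fatou theorem (Milnor (2006, §10)) is then a trap.

Otherwise, apply the residue theorem to $1/(z-C_A)$ in $|z|>\rho$. This function behaves like $d/z$ at infinity. It has residue $1$ at the two outer zeros of $p$, and residue $1/(1-C_A'(z_j))$ at $z_j$. Therefore
$$\sum_{j=1}^d\frac1{1-C_A'(z_j)}=d-2-I,\qquad I=\frac1{2\pi i}\oint_{|z|=\rho}\frac{dz}{z-C_A(z)} .$$
By (3.1), $|I|\le\beta\mu/(|A|-\mu)<\frac12$. So the real part of the sum exceeds $d-\frac52\ge d/2$. Some term then has real part greater than $\frac12$, which means that $|C_A'(z_j)|<1$. □

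THEOREM 3.2 For each $d\ge5$ there is a non-empty open set of complex polynomials of degree $d$, with simple zeros, for which $C_A$ has a trap in $\mathbb C$ for every $A\in\mathbb C$.

*Proof.* Put $l=d-2$. For real $s>l$, let
$$\xi=\frac ls,\qquad \zeta=\frac l{s+1},\qquad G=\frac{1+\zeta}{1+\xi\zeta},$$
$$q(z)=(z-s)^2-(1+\xi)G(z-s)+G,\qquad p_0(z)=z^lq(z).$$
The inequality $(1+\xi)^2(1+\zeta)<4(1+\xi\zeta)$ is affine in $\zeta$ and holds at $\zeta=0$ and $\zeta=1$. So $q$ has two distinct non-real zeros.

Direct substitution gives $q'(s)/q(s)=-1-\xi$ and $q'(s+1)/q(s+1)=1-\zeta$. Hence $p_0'/p_0$ equals $-1$ at $s$ and $1$ at $s+1$, and Newton's map for $p_0$ exchanges these points. Its derivative at $s$ is
$$1-\frac{\xi^2}l+\frac2G-(1+\xi)^2 .$$
This tends to $-1-1/l$ as $s\to l$, and to $2$ as $s\to\infty$. Fix $s$ where it vanishes. The cycle is then superattracting. So there is $A_1>0$ such that $C_A$ has an attracting cycle of period two whenever $|A|\le A_1$ and $p$ is near $p_0$.

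For $p_0$ we have $\mu=O(\rho^{l-2})$ and $\beta\to l$ as $\rho\to0$. Since $l\ge3$, we can fix a small $\rho$ with $(1+2\beta)\mu<A_1$. For $p$ near $p_0$, Lemma 3.1 then covers all $|A|\ge A_1$. Polynomials with simple zeros form an open dense subset of this neighbourhood. □

EXAMPLE 3.3 Let
$$q=13z^2-154z+460,\qquad P=65z^2-616z+1380,\qquad p=z^3q+10^{-15}, \tag{3.2}$$
so that $p'=z^2P$. The zeros of $p$ are simple. Three lie in $|z|<2\cdot10^{-6}$, and two are very close to $(77\pm i\sqrt{51})/13$. Newton's map $\mathcal N$ for $z^3q$ satisfies
$$\mathcal N(5+h)-6=\frac{4h+72h^2-52h^3}{75-34h-65h^2},\qquad \mathcal N(6+h)-5=\frac{172h+149h^2+52h^3}{24+164h+65h^2}.$$
For $|z-5|\le0.02$ we get $|\mathcal N-6|<0.0015$ and $|p'|>1840$. For $|z-6|\le0.002$ we get $|\mathcal N-5|<0.015$ and $|p'|>850$. On both discs $|u|<1.03$, and
$$|C_A-\mathcal N|\le\frac{10^{-15}+|A||u|^2/2}{|p'|}.$$
If $|A|\le1$, this is less than $0.0003$ on the first disc and less than $0.001$ on the second. So $C_A$ maps each disc into the interior of the other.

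For $10^{-5}\le|z|\le2\cdot10^{-5}$ we have
$$|p|\ge458|z|^3,\qquad |p'|\le1381|z|^2. \tag{3.3}$$
With $\rho=10^{-5}$ this gives $\mu<0.09$ and $\beta<3.1$, so Lemma 3.1 covers $|A|\ge1$. Hence (3.2) has a trap for every complex $A$.

The fixed points found in Lemma 3.1 need not be real. On the real line we use invariant intervals instead.

THEOREM 3.4 For each odd $d\ge5$ there is a non-empty open set of real polynomials of degree $d$, with simple zeros, for which $C_A$ has a trap in $\mathbb R$ for every $A\in\mathbb R$. For $d=5$ it contains the polynomial (3.2).

The proof rests on the following criterion, in which $\rho=10^{-5}$.

LEMMA 3.5 Let $p$ be a real polynomial of odd degree with positive leading coefficient. Suppose that:

(c$_1$) Three zeros of $p$ lie in $|z|<\rho/5$. The others are non-real, with real parts in $(-\rho/5,6)$.

(c$_2$) For $-1\le A\le1$, $C_A$ maps each of $[4.98,5.02]$ and $[5.998,6.002]$ into the interior of the other.

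(c$_3$) $|a(x)|<1$ for real $x$ with $\rho\le|x|\le2\rho$.

(c$_4$) $0<u<x/2$ and $C_0+1800\,p^2/p'^3<1$ on $[\rho,1]$.

(c$_5$) $p'$ has a zero $c\in(5,6)$ with $0<p'(x)/(x-c)<7200$ on $[c,19/3]$. On $[19/3,12]$ we have $p'>0$ and $C_0>c$.

Then, for each real $A$, the set given in Table 1 is mapped into itself by $C_A$ and is at positive distance from the zeros of $p$.

TABLE 1
*Invariant sets of the iteration (1.3)*

| Range of $A$ | Invariant set |
|---|---|
| $A\ge1$ | $(-\infty,-\rho]$ |
| $-1\le A\le1$ | $[4.98,5.02]\cup[5.998,6.002]$ |
| $-3600\le A\le-1$ | $[\rho,1]$ |
| $A\le-3600$ | $(c,\infty)$ |

*Proof.* The assertion about the zeros follows from (c$_1$), and the second row is (c$_2$).

For real $x$ we have $1/u=\sum\operatorname{Re}\,(x-r_j)^{-1}$, summed over the zeros $r_j$. If $x\le-\rho$ or $x\ge12$, all terms have the sign of $x$, and three have modulus at least $1/(1.2|x|)$. Hence
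$$0<u/x<\tfrac12\qquad(x\le-\rho\ \text{ or }\ x\ge12). \tag{3.4}$$

Let $A\ge1$ and $x\le-\rho$. Then $p<0$, $u<0$, $p'>0$ and $a>0$. If $x\le-2\rho$, then $C_A<C_0<x/2\le-\rho$. Otherwise $A/a>1$ by (c$_3$), and (3.1) gives $C_A<x$.

Let $-3600\le A\le-1$ and $x\in[\rho,1]$. Then $p,p'>0$, and $C_A<1$ by (c$_4$). If $x\ge2\rho$, then $C_A>C_0>x/2\ge\rho$. Otherwise $A/a>1$ again, and $C_A>x$.

Let $A\le-3600$ and $x>c$. Then $p,p'>0$. If $x\ge19/3$, then $C_A>C_0>c$ by (c$_5$) and (3.4). If $x\le19/3$, completing the square in $u$ gives
$$C_A=x-u+\frac{|A|u^2}{2p'}\ge x-\frac{p'}{2|A|}>c .\qquad\square$$

*Proof of Theorem 3.4.* We first check the conditions for (3.2). Example 3.3 gives (c$_1$) and (c$_2$), and (3.3) gives (c$_3$).

On $[0,1]$ we have $P\ge829$, $q\ge319$ and
$$3q-P=154x-26x^2\ge0,\qquad 319P-829q=(1-x)(58880-9958x)\ge0 .$$
On $[\rho,1]$ we also have $1\le p/(x^3q)\le1.004$. So $\frac13\le u/x\le0.39$ there, and $p^2/p'^3=(u/x)^2/P\le0.39^2/829$. Since $\frac23+1800\cdot0.39^2/829<1$, condition (c$_4$) holds.

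Next, $p'=65x^2(x-c')(x-c)$ with $3.63<c'<3.64$ and $5.84<c<5.85$. On $[c,19/3]$ we have $0<65x^2(x-c')<7100$. On $(c,\infty)$ we have $pp''>0$, so $C_0$ is increasing there. Also $C_0(19/3)>5.88$. This proves (c$_5$).

For odd $d>5$, multiply (3.2) by $(1+z^2/R^2)^{(d-5)/2}$. Condition (c$_1$) is preserved. Conditions (c$_2$)–(c$_5$) are strict inequalities on compact sets, so they persist for large $R$. In each degree the five conditions are open, and polynomials with simple zeros are open and dense. Lemma 3.5 completes the proof. □

## 4. Third analysis: study of failure for every bilinear operator when there are several unknowns

For systems, $A$ has many more degrees of freedom. They do not suffice, and even degree no longer helps.

THEOREM 4.1 Let $\nu\ge2$ and $\mathbb K=\mathbb R$ or $\mathbb C$. For all sufficiently large $d$ there is a non-empty open set of polynomial maps $F:\mathbb K^\nu\to\mathbb K^\nu$ of degree $d$, each with a simple zero, for which (1.2) has a trap for every bilinear $A$.

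*Proof.* Put $Q(u)=-\frac12A(u,u)$. The iteration function is $x-F'(x)^{-1}\big(F(x)-Q(u(x))\big)$. For invertible $S$ and $J$, the substitution $x=b+J\zeta$ turns it into the iteration function of the pair $SF(b+J\zeta)$, $SQ(J\,\cdot)$.

We use two models, written in $\zeta=(\sigma,\tau)\in\mathbb K\times\mathbb K^{\nu-1}$. Let $e_1$ be the first basis vector.

The first model is $E(\zeta)=e^\sigma(1,\tau)$. Here $u\equiv e_1$, so the iteration is Newton's method for $E(\zeta)=Q(e_1)$. If $Q(e_1)=(1,\tau_0)$, then $(0,\tau_0)$ is a superattracting fixed point, and it is not a zero of $E$.

The second model is $e^\sigma H(\zeta)$, where $H$ is $(\sigma^3-2\sigma+2,\tau)$ multiplied by a Taylor polynomial of $e^{-\sigma}$. Newton's method for $\sigma^3-2\sigma+2$ has the superattracting cycle $\{0,1\}$. So, with a long enough Taylor polynomial, there is $\delta>0$ such that this model has an attracting cycle of period two whenever $\|Q\|\le\delta$. Let $d_0=\deg H$.

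Both attractors persist under perturbations of the model that are small on a large ball of $\mathbb C^\nu$. This holds uniformly for $Q$ in a compact set of admissible values.

By compactness of the unit sphere of quadratic maps, there are unit vectors $v_1,\dots,v_K$, non-zero linear functionals $\phi_k$ and $c>0$ such that
$$\max_k\operatorname{Re}\phi_k(Q(v_k))\ge c\|Q\|\quad\text{for all }Q. \tag{4.1}$$
As $\nu\ge2$, we may perturb the $v_k$ and add a unit vector $v_0$ so that no two are proportional. Let $J_k$ be orthogonal or unitary with first column $v_k$, and write $J_k^{-1}x=(\ell_k(x),\ell_k^\perp(x))$. Let $S_k$ be invertible with first row $\phi_k$. Define
$$F(x)=\ell_0(x)^{d-d_0}H\big(d\,(J_0^{-1}x-e_1)\big)+\sum_{k=1}^K\ell_k(x)^{d-1}S_k^{-1}\big(\ell_k(x),\,d\,\ell_k^\perp(x)\big).$$
Since $|\ell_j(v_k)|<1$ for $j\ne k$, all terms but the $k$th are exponentially small in $d$ near the direction $v_k$. So, as $d\to\infty$,
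$$F\big(J_0(e_1+\zeta/d)\big)\to e^\sigma H(\zeta),\qquad t^{-d}S_kF\big(tJ_k(e_1+\zeta/d)\big)\to E(\zeta)\quad(k\ge1), \tag{4.2}$$
uniformly for bounded complex $\zeta$ and $|t|\ge\frac12$.

If $\|Q\|\le\delta d^2$, use the first substitution in (4.2). It turns $Q$ into $d^{-2}Q(J_0\,\cdot)$, so for large $d$ there is an attracting cycle of period two.

If $\|Q\|>\delta d^2$, choose $k$ by (4.1), and choose $t\in\mathbb K$ with $t^{d-2}=\phi_k(Q(v_k))/d^2$. Then $|t|^{d-2}\ge c\delta$, so $|t|\ge\frac12$ for large $d$. The second substitution turns $Q$ into
$$\tilde Q=\frac{S_kQ(J_k\,\cdot)}{\phi_k(Q(v_k))}.$$
The first component of $\tilde Q(e_1)$ is $1$, and $\|\tilde Q\|$ is bounded independently of $Q$ and $d$. So for large $d$ there is an attracting fixed point that is not a zero.

Now fix a large $d$. A small change in the coefficients of $F$ changes the left sides of (4.2) by a small amount, uniformly for $|t|\ge\frac12$. So the conclusion holds on a neighbourhood of $F$. Since $F(0)=0$ and $F'(0)=0$, adding a small multiple of $x$ produces a simple zero, which persists nearby. □

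## 5. Conclusions

The fixed operator in (1.2) can change the global behaviour of the method while keeping quadratic convergence. For real polynomials of even degree with simple zeros, at least one of them real, a suitable constant gives convergence from almost every real starting point. The reason is that the attracting extraneous fixed points created by a large constant of the right sign all lie off the real axis.

On the other hand, there are open sets of equations for which no choice of $A$ succeeds, even one made with knowledge of the solutions. This happens for real polynomials of odd degree at least five, for complex polynomials of degree at least five, and for systems of large degree.

In one unknown we have not decided the cases of real cubics, complex cubics and complex quartics. Theorem 2.5 is an existence result: its constant comes from an infinite sequence of nested intervals, and we give no bound on the number of steps taken before quadratic convergence begins.
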